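# A short proof of the *k*-restricted bound for node-weighted Steiner tree in unit disk graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The node-weighted Steiner tree problem (NWST) asks for a cheapest tree through prescribed terminals in a graph with nonnegative node weights. For unit disk graphs, Xu et al. (Optim. Lett., 2010) proved that connecting the terminals at most $k$ at a time raises the optimum by a factor of at most $\rho_k=1+4/(r-1+k/2^r)$, where $k\ge2$ and $r=\lfloor\log_2k\rfloor$. They deduced that the $k$-Restricted Relative Greedy Algorithm has approximation ratio at most $(1+\ln(5/\rho_k))\rho_k$ on these graphs, a bound which tends to $1+\ln5$. We give a short, self-contained proof of both results, with the same constants for every $k\ge 2$. One inequality for an explicit potential replaces the binary expansion, disjoint paths, labeling and charging scheme of the original proof.

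**Keywords** Node-weighted Steiner tree · Unit disk graph · $k$-Steiner ratio · Approximation algorithm

## 1 Introduction

An instance of node-weighted Steiner tree (NWST) consists of a connected graph $G=(V,E)$, a weight $c(v)\ge0$ for each node $v$, and a set $S\subseteq V$ of at least two *terminals*. The task is to find a tree in $G$ that contains $S$ and has the least total node weight. This weight is written $smt(S)$. Every solution pays for all the terminals, so we take their weights to be zero. We call $G$ a *unit disk graph* (UDG) if its nodes can be placed in the plane so that two nodes are adjacent exactly when they are at most one unit apart.

In arbitrary graphs NWST generalizes Set Cover, and Klein and Ravi [5] gave a logarithmic approximation. For UDGs, Zou et al. [9] obtained a constant ratio by a reduction to the edge-weighted problem. Xu et al. [7] improved the ratio to $1+\ln5+\varepsilon$. Their main structural result [7, Theorem 2.2] is a node-weighted analogue of the theorem of Borchers and Du [2], which in turn sharpens a bound of Du and Zhang [4]. The proof in [7] makes the tree binary by duplicating nodes, and imports from [2] a system of edge-disjoint paths and a labeling of nodes by sets of integers. It then builds one cover for each label, removes the duplicates, and counts three kinds of charges.

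Related bounds were later proved for unit weights. Cohen and Nutov [3] obtained the factor $1+2/\lfloor\log_2\lfloor k/(\Delta-1)\rfloor\rfloor$ for trees of maximum degree $\Delta$ and $k\ge2\Delta-2$, again through binary trees and disjoint paths. Angelidakis et al. [1] adapted [2] to instances arising in connectivity augmentation, with $k$ a power of two.

This paper reproves the structural theorem of [7] (Theorem 2.3 below) and the resulting bound for the relative greedy algorithm [7, Theorem 3.3] (Theorem 3.2 below). The contribution is the potential argument of Lemmas 2.1 and 2.2, which works directly on the given tree and treats all $k\ge2$ alike. Two underlying ideas come from [2,4]: a piece that is cut off is reattached by a path to one of its terminals, and one averages over the places to cut. Here the potential does the averaging, so the family of covers never has to be constructed. The remaining ingredients are known: the degree bound for Euclidean spanning trees [6], the preprocessing of [7], and Zelikovsky's greedy analysis [8]. We include their proofs as well.

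We use the following notation. The total weight of a node set or subgraph $H$ is $c(H)$. A *Steiner tree* is a tree in $G$ that contains $S$ and has only terminals as leaves. The *distance graph* $K$ is the complete graph on $V$ in which the length of $uv$ is the least total weight of the internal nodes of a $u$–$v$ path in $G$. We write $H[U]$ for the subgraph of $H$ induced by $U$, and $mst(H)$ for the length of a minimum spanning tree of a graph $H$ with edge lengths.

## 2 *k*-Restricted Steiner cover

For a nonempty set $\tau$ of nodes, let $cost(\tau)$ be the least weight of a connected subgraph of $G$ containing $\tau$. A *Steiner cover* of a nonempty set $X\subseteq S$ is a finite list of nonempty subsets of $X$ whose cliques together form a connected graph with node set $X$. Its cost is the sum of the costs of its members. It is *$k$-restricted* if no member has more than $k$ elements. Let $smt_k(S)$ be the least cost of a $k$-restricted Steiner cover of $S$. We allow singleton members for convenience. They cost nothing and do not affect $smt_k(S)$.

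Fix an integer $k\ge2$. Write $k=2^r(1+\theta)$, where $r\ge 1$ is an integer and $0\le\theta<1$, and put

$$h=r+\theta,\qquad \rho_k=1+\frac4h .$$

For a node $v$, let $cost_v(\tau)=cost(\tau\cup\{v\})-c(v)\ge 0$. This is the price of joining $\tau$ to $v$ when $v$ itself is free. We have

$$cost(\tau)\le cost_v(\tau)+c(v),\tag{1}$$

$$cost_v(\tau\cup\tau')\le cost_v(\tau)+cost_v(\tau'),\tag{2}$$

$$cost_v(\tau)\le cost_u(\tau)+c(u)\quad\text{if }uv\in E.\tag{3}$$

The first inequality is immediate. For the second, take the union of two subgraphs through $v$. For the third, add the edge $uv$ to a subgraph through $u$.

We consider covers in which one member, the *head*, must also be joined to $v$. For nonempty $X\subseteq S$ and $j=1,\dots,k$, let

$$a_{v,X}(j)=\min\Big\{cost_v(\tau_0)+\sum_{i=1}^{l}cost(\tau_i)\Big\},$$

where the minimum is over all $k$-restricted Steiner covers $\tau_0,\dots,\tau_l$ of $X$, with $l\ge 0$, whose head $\tau_0$ has at most $j$ elements. Such covers exist: take a singleton head and all pairs in $X$. Extend $a_{v,X}$ to the real interval $[1,k]$ by linear interpolation between consecutive integers.

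Let $p_{v,X}=\min_{t\in X}cost_v(\{t\})$, and define the *potential*

$$\Phi(v,X)=p_{v,X}+\theta\,a_{v,X}(1)+\sum_{i=1}^{r}a_{v,X}\big(k/2^i\big).$$

The coefficients of the values of $a_{v,X}$ add up to $h$. Table 1 shows some small cases.

**Table 1** The potential for small $k$, with subscripts omitted

| $k$ | $h$ | $\rho_k$ | $\Phi$ |
|---|---|---|---|
| 2 | 1 | 5 | $p+a(1)$ |
| 3 | 3/2 | 11/3 | $p+a(1)+\frac12a(2)$ |
| 4 | 2 | 3 | $p+a(1)+a(2)$ |
| 8 | 3 | 7/3 | $p+a(1)+a(2)+a(4)$ |

**Lemma 2.1** *For every node $v$ and all nonempty $X,Y\subseteq S$,*

$$\Phi(v,X\cup Y)\le\Phi(v,X)+\Phi(v,Y)+c(v).$$

*Proof* Keep $v$ fixed. Write $a,p$ for the quantities belonging to $X\cup Y$, and $a_X,p_X,a_Y,p_Y$ for those belonging to $X$ and $Y$.

In a cover attaining $a(k)$, make the head an ordinary member and add a singleton attaining $p$ as the new head. By (1),

$$a(1)\le a(k)+c(v)+p.\tag{4}$$

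Next, a cover of $X$ and a cover of $Y$ become a cover of $X\cup Y$ when their heads are merged into one. By (2), $a(i+j)\le a_X(i)+a_Y(j)$ for positive integers $i,j$ with $i+j\le k$. Consequently,

$$a(x)\le a_X(x/2)+a_Y(x/2)\qquad(2\le x\le k).\tag{5}$$

Indeed, for integer $x$ this is the average of the inequalities for $(i,j)=(\lfloor x/2\rfloor,\lceil x/2\rceil)$ and $(i,j)=(\lceil x/2\rceil,\lfloor x/2\rfloor)$. It extends to real $x$ because both sides are affine between consecutive integers.

Since $k/2^r=1+\theta$, interpolation gives $\theta a(1)+a(k/2^r)=a(1)+\theta a(2)$. Therefore

$$\begin{aligned}
\Phi(v,X\cup Y)&=p+a(1)+\theta a(2)+\sum_{i=1}^{r-1}a(k/2^i)\\
&\le c(v)+2p+\theta a(2)+\sum_{i=0}^{r-1}a(k/2^i)\\
&\le c(v)+\Phi(v,X)+\Phi(v,Y).
\end{aligned}$$

The first inequality is (4). The second uses $2p\le p_X+p_Y$ and applies (5) to each value of $a$, all of whose arguments lie in $[2,k]$. □

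**Lemma 2.2** *For every Steiner tree $T$ in $G$,*

$$smt_k(S)\le\sum_{v\in V(T)}\Big(1+\frac{\deg_T(v)-1}{h}\Big)c(v).$$

*Proof* Root $T$ at a terminal $z$. For a node $v$ of $T$, let $d_v$ be its number of children, and let $S_v$ be the nonempty set of terminals in its subtree.

Let $u$ be a child of $v$. By (3), passing from $u$ to $v$ raises $p$ and each value of $a$ by at most $c(u)$. Hence

$$\Phi(v,S_u)\le\Phi(u,S_u)+(h+1)c(u).$$

If $v$ is not a terminal, then $S_v$ is the union of the $d_v$ sets $S_u$. Applying Lemma 2.1 $d_v-1$ times gives

$$\Phi(v,S_v)\le(d_v-1)c(v)+\sum_{u\text{ child of }v}\big(\Phi(u,S_u)+(h+1)c(u)\big).\tag{6}$$

If $v$ is a terminal, the union also includes $\{v\}$, and (6) still holds because $\Phi(v,\{v\})=c(v)=0$.

Add (6) over all nodes of $T$. All potentials except that of the root cancel, leaving

$$\Phi(z,S)\le\sum_{v\ne z}(h+d_v)c(v)=\sum_{v\in V(T)}\big(h+\deg_T(v)-1\big)c(v).$$

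Finally, (1) and $c(z)=0$ show that every value of $a_{z,S}$ is at least $smt_k(S)$. So $\Phi(z,S)\ge h\cdot smt_k(S)$, and dividing by $h$ finishes the proof. □

**Theorem 2.3** *For every unit disk graph $G$ and every integer $k\ge2$, we have $smt_k(S)\le\rho_k\cdot smt(S)$.*

*Proof* By Lemma 2.2, it suffices to find an optimal Steiner tree of maximum degree at most five.

Shrink the planar placement slightly, so that adjacent nodes are less than one unit apart while nonadjacent nodes remain more than one unit apart. A small generic perturbation then makes all pairwise Euclidean distances positive and distinct, without changing $G$. Let $W$ be the node set of an optimal solution, and let $T$ be a spanning tree of $G[W]$ of least Euclidean length.

Suppose that a node $v$ has six or more neighbors in $T$. Two of them, $u$ and $w$ with $|vu|<|vw|$, form an angle of at most $60^\circ$ at $v$. Then

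$$|uw|^2\le|vu|^2+|vw|^2-|vu|\,|vw|<|vw|^2 .$$

So $uw\in E$, and exchanging $vw$ for $uw$ gives a shorter spanning tree, a contradiction. Repeatedly deleting nonterminal leaves of $T$ now gives the required Steiner tree. □

Lemma 2.2 also contains the two earlier decomposition results. Let $G=T$ be a *full* tree, that is, one whose terminals are exactly its leaves. The minimal subtrees spanning the non-singleton members of a cover are again full, so maximum degree at most five gives [7, Lemma 2.1]. If instead the weights are on the edges of $T$, subdivide each edge by a node carrying its weight. All nodes of positive weight then have degree two, and we obtain the factor $1+1/h$. This is exactly the upper bound of Borchers and Du [2].

## 3 Approximation algorithm

We now derive the approximation bound from Theorem 2.3. Throughout this section, $G$ is a UDG and $k\ge2$ is fixed.

### 3.1 Preprocessing

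For each $\tau\subseteq S$ with $2\le|\tau|\le k$, we need a connected subgraph $H_\tau$ that contains $\tau$ and has weight $cost(\tau)$. It is found as in [7].

For any $W\subseteq V\setminus\tau$, expand the edges of a minimum spanning tree of $K[\tau\cup W]$ into shortest paths of $G$. This gives a connected subgraph containing $\tau$, of weight at most $c(W)+mst(K[\tau\cup W])$.

Conversely, $cost(\tau)$ is attained by a tree whose leaves lie in $\tau$. Let $W$ consist of its nodes outside $\tau$ of degree at least three, so that $|W|\le|\tau|-2$. Cutting the tree at $\tau\cup W$ splits it into internally disjoint paths, whose endpoint pairs form a spanning tree on $\tau\cup W$. Thus $c(W)+mst(K[\tau\cup W])\le cost(\tau)$. Trying all $W$ of size at most $k-2$ therefore finds $H_\tau$ in polynomial time.

### 3.2 *k*-Restricted relative greedy algorithm

For a family $\Pi$ of sets of terminals, obtain $K_\Pi$ from $K[S]$ by giving length zero to every pair contained in a member of $\Pi$. Put $m(\Pi)=mst(K_\Pi)$. The *gain* of a set $\tau\subseteq S$ is

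$$g_\Pi(\tau)=m(\Pi)-m(\Pi\cup\{\tau\}).$$

Let $\Gamma_k$ be the family of all $\tau\subseteq S$ with $2\le|\tau|\le k$ and $cost(\tau)>0$. A set of cost zero has no gain, since all its pairs already have length zero. Table 2 states the algorithm of [7] in this notation.

**Table 2** $k$-Restricted Relative Greedy Algorithm

> 1. Set $\Pi=\emptyset$ and $U=\{v\in V:c(v)=0\}$.
> 2. While $m(\Pi)>0$, choose $\tau\in\Gamma_k$ maximizing $g_\Pi(\tau)/cost(\tau)$, add $\tau$ to $\Pi$, and add the nodes of $H_\tau$ to $U$.
> 3. Return any Steiner tree contained in $G[U]$.

The analysis rests on a standard inequality (see, for example, [3, Lemma 1]). We prove it with the well-known threshold formula for minimum spanning trees.

**Lemma 3.1** *For every $\Pi$ and every Steiner cover $\mathcal C$ of $S$, we have $\sum_{\tau\in\mathcal C}g_\Pi(\tau)\ge m(\Pi)$.*

*Proof* For $\lambda\ge0$, consider the graph on $S$ formed by the edges of $K_\Pi$ of length at most $\lambda$. Let $n_\lambda$ be its number of components, and let $q_\lambda(\tau)$ be the number of these that meet $\tau$. Kruskal's algorithm selects exactly $n_\lambda-1$ edges longer than $\lambda$, and adding $\tau$ to $\Pi$ merges $q_\lambda(\tau)$ components into one. Hence

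$$m(\Pi)=\int_0^\infty(n_\lambda-1)\,d\lambda,\qquad g_\Pi(\tau)=\int_0^\infty\big(q_\lambda(\tau)-1\big)\,d\lambda .$$

If the members of $\mathcal C$ are added one after another, each $\tau$ lowers the number of components by at most $q_\lambda(\tau)-1$, and a single component remains. Thus $\sum_{\tau\in\mathcal C}(q_\lambda(\tau)-1)\ge n_\lambda-1$. Integrating over $\lambda$ proves the lemma. □

Put $B=\rho_k\cdot smt(S)$. The pairs of a 2-restricted Steiner cover form a connected spanning subgraph of $K[S]$, and their costs are their lengths. Theorem 2.3 therefore gives both

$$m(\emptyset)\le smt_2(S)\le5\,smt(S)\qquad\text{and}\qquad smt_k(S)\le B .$$

If $smt(S)=0$, the loop is skipped and the algorithm returns a tree of weight zero. Assume from now on that $smt(S)>0$.

Consider an iteration that starts with $m=m(\Pi)>0$. By Lemma 3.1, applied to a cheapest $k$-restricted cover, some member of $\Gamma_k$ has gain-to-cost ratio at least $m/B$. Also, any edge of positive length in a minimum spanning tree of $K_\Pi$ is a member of $\Gamma_k$ with ratio at least one. So the chosen set $\tau$ has gain $g>0$, and

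$$cost(\tau)\le g\cdot\min\{1,B/m\}\le\int_{m-g}^{m}\min\{1,B/x\}\,dx .\tag{7}$$

As its gain is positive, $\tau$ was not chosen before. Hence there are at most $|\Gamma_k|$ iterations.

When the loop ends, the edges of length zero in $K_\Pi$ connect $S$. The ends of each such edge are joined either in some $H_\tau$ with $\tau\in\Pi$, or by a path of nodes of weight zero. So $G[U]$ contains a Steiner tree. The intervals of integration in (7) partition $[0,m(\emptyset)]$, and $B\le5\,smt(S)$. Thus the returned tree $T$ satisfies

$$c(T)\le\sum_{\tau\in\Pi}cost(\tau)\le\int_0^{5\,smt(S)}\min\{1,B/x\}\,dx=\Big(1+\ln\frac5{\rho_k}\Big)B .$$

This proves the following theorem.

**Theorem 3.2** *For every fixed integer $k\ge2$, the $k$-Restricted Relative Greedy Algorithm runs in polynomial time, and its approximation ratio for NWST in unit disk graphs is at most $\big(1+\ln\frac5{\rho_k}\big)\rho_k$.*

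Since $\rho_k\to1$, a large enough $k$ gives ratio $1+\ln5+\varepsilon$ for any fixed $\varepsilon>0$.

Xu et al. also state two weaker guarantees for other algorithms [7, Theorems 3.4 and 3.5], which they obtain by inserting the constants $\rho_k$ into earlier analyses. Theorem 2.3 supplies the same constants, and we do not repeat those analyses.
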